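# Decoupled Exploration Under Interference: The Optimal Regret Tradeoff for Every Sensing Structure

Claude

*Autonomous unpublished manuscript*

## Abstract

In a decoupled bandit problem, the learner plays one arm and senses another. Avner, Mannor and Shamir (2012) asked what happens when the arm being played affects the quality of the sample. We answer this question for every pattern of interference, in a model that also contains all feedback graphs and noisy side observations. Given any list of regret bounds for intervals of different lengths, we show that one explicit quantity decides, up to a universal constant factor, whether they can hold together with high probability. One efficient algorithm attains every achievable list, up to that factor, against adaptive adversaries. This gives a formula for the minimax interval regret of every sensing structure at every horizon, with no logarithmic gap. It also determines the ordinary minimax regret within one logarithmic factor. For example, a radio that cannot sense its own channel keeps the $\sqrt{kT}$ rate but loses the ability to react quickly. If the adjacent channels are blocked too, the rate becomes $T^{2/3}$.

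## 1. Introduction

A bandit algorithm pays for its information, because the only way to learn about an arm is to play it. Avner et al. (2012) observed that some systems are not built this way. An ultra-wide band radio can transmit on one channel while it listens to another. They modeled this by letting the learner query any one arm per round, and proved that this freedom helps when the best arm changes over time.

In their model, a query is equally informative whichever arm is played. They pointed out that this is doubtful in the motivating application, since transmission disturbs reception in the same band. They left open the problem of modeling this dependence and learning under it.

The dependence brings back part of the price of information. To sense a promising channel accurately, the learner may have to transmit on a poor one. The price of a sample is then set by the rewards of other arms, which are unknown and may change. Standard and decoupled bandits are two extreme cases, and the problems in between need not resemble either.

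We study the regret on all time intervals, which controls both the ordinary regret and the regret against switching sequences of arms. In general no single bound is best, since fast reaction on short intervals must be paid for on long ones. We therefore determine the whole tradeoff. Our contributions are as follows:

- We define the *load* of a list of interval regret bounds, and give an algorithm whose performance is governed by it (Thm. 1). The algorithm uses multiplicative weights and one convex program per round.
- We prove a converse that matches up to a universal constant, for every sensing structure, horizon and list (Thm. 2). The failure probability is taken to be polynomially small.
- We deduce the minimax interval regret, and the minimax regret with one switch, up to universal constants (Thm. 3). We also obtain the ordinary minimax regret within a logarithmic factor (Thm. 4).
- We solve natural interference patterns in closed form, and find exactly when the benefit of decoupling survives interference (Thms. 5–7).

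All proofs appear in the appendix.

**Related Work.** Rouyer and Seldin (2020), Jin et al. (2023) and Kim et al. (2026) give decoupled algorithms that are good for both stochastic and adversarial rewards. Daniely et al. (2015) show that standard bandit algorithms cannot have small regret on all intervals. Lu et al. (2024) show that an extra query gives expected regret $O(\sqrt{kn\log k}\,\log^{3/2}T)$ on intervals of length $n$. None of these works allows interference.

Our model includes feedback graphs (Mannor and Shamir, 2011; Alon et al., 2015) and their noisy and probabilistic versions (Wu et al., 2015; Kocák et al., 2016; Esposito et al., 2022), when the structure is known. The closest result is that of Kocák and Carpentier (2023). They determine the ordinary minimax regret at every horizon for graphs with all self-loops, up to polylogarithmic factors. Thm. 4 extends this to arbitrary sensing structures. Covering programs related to ours appear in their work and in Wu et al. (2015).

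The decision-estimation coefficient bounds the ordinary regret in much more general problems (Foster et al., 2022; Chen and Rakhlin, 2025). Zhang et al. (2023) express it as a convex program for feedback graphs. For a single regret bound, the load plays a similar role. Those results leave at least logarithmic gaps and do not describe tradeoffs between interval lengths.

We borrow several techniques. Choosing the sampling distribution by a convex program follows Lattimore and Szepesvári (2020). Mixing learning rates follows Koolen and van Erven (2015). The optimistic bias is from Auer et al. (2002), and the weight sharing is a form of that of Herbster and Warmuth (1998). Our lower bound combines change-point constructions (Garivier and Moulines, 2011; Avner et al., 2012) with restarted likelihood-ratio tests (Lorden, 1971). High-probability lower bounds for standard bandits are due to Gerchinovitz and Lattimore (2016).

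## 2. Problem Setting

We write $[k]=\{1,\dots,k\}$ and $1/0=\infty$. The symbols $c$, $C$, $O$, $\Omega$ and $\Theta$ involve only universal constants.

There are $k\ge2$ arms and $T\ge 2$ rounds. A *sensing structure* is a known finite set of *moves*. Move $a$ plays an arm $i(a)$ and senses each arm $j$ with *quality* $w_{aj}\in[0,1]$. Every arm is played by some move.

In round $t$, the adversary chooses rewards $\mathbf g(t)\in[0,1]^k$, possibly depending on earlier rounds. The learner chooses a move $a_t$ and earns $g_{i_t}(t)$, where $i_t=i(a_t)$. It then receives an observation $Y_j$ for each arm, independently across arms. Our results hold in each of two noise models, where $w=w_{a_tj}$:

- **Erasures.** With probability $w$, the learner sees $Y_j=g_j(t)$. Otherwise it sees nothing, and we set $Y_j=0$.
- **Gaussian noise.** The learner sees $Y_j\sim N(w\,g_j(t),\,w)$. This is a rescaled measurement of $g_j(t)$ with variance $1/w$.

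The main example is an *interference matrix* $W\in[0,1]^{k\times k}$. Here move $(i,j)$ plays arm $i$ and senses only arm $j$, with quality $w_{ij}$. The identity matrix gives standard bandits, and the all-ones matrix gives decoupled bandits. A feedback graph is a structure with one move per arm.

For a distribution $\pi$ over moves, $\bar\pi_i$ is the probability of playing arm $i$. The rate at which arm $j$ is sensed is
$$q_j(\pi)=\sum_a\pi_aw_{aj}.$$

The regret on an interval $I\subseteq[T]$ is
$$\mathrm{Reg}(I)=\max_j\sum_{t\in I}\big(g_j(t)-g_{i_t}(t)\big).$$
We call $\mathrm{Reg}([T])$ the *ordinary regret*. Throughout, we fix
$$\delta\le(kT)^{-8},\qquad L=\log(1/\delta).$$

A *target* is a list of pairs $(n_s,B_s)$, $s\in[m]$, with distinct $n_s\in[T]$ and $0<B_s\le n_s$. An algorithm *meets* the target if, for every fixed reward sequence, with probability at least $1-\delta$,
$$\mathrm{Reg}(I)\le B_s\quad\text{for all }s\text{ and all }I\text{ with }|I|\le n_s .$$
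We write $\rho_s=B_s/n_s$ and $\gamma=\min_s\rho_s$.

## 3. Basic Algorithm and Results

We first explain informally what a target demands. Suppose that the mean rewards have been constant for a long time, and that arm $i$ trails the best arm by $\Delta_i$. The learner can afford regret $\gamma$ per round in the long run. A round spent on arm $i$ therefore uses one unit of time and $\Delta_i/\gamma$ units of regret budget.

At any moment, the mean of arm $j$ may move by an amount $d$ that makes the current play wrong. If $d$ is well above $\rho_s$, the learner must notice within about $B_s/d$ rounds. Noticing takes samples of total quality about $L/d^2$. So arm $j$ must be sensed at rate about $L/(dB_s)$ at all times.

The load is the cost of providing these rates. A *gap vector* is any $\Delta\in[0,1]^k$ with $\min_i\Delta_i=0$. Define
$$\tilde\Delta_j=\max\Big\{\Delta_j,\ \min_{i\ne j}\Delta_i\Big\},\qquad v(y)=\min_s\,(y+\rho_s)B_s .$$
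Thus $\tilde\Delta_j=\Delta_j$, except that a unique best arm is assigned the gap of the runner-up. The **load** of the target is
$$\Lambda=\sup_{\Delta}\ \min_{x\ge0}\left\{\sum_ax_a\Big(1+\frac{\Delta_{i(a)}}{\gamma}\Big)\ :\ \sum_ax_aw_{aj}\ge\frac1{v(\tilde\Delta_j)}\ \ \forall j\right\}. \tag{1}$$
For an interference matrix the program separates over arms, and
$$\Lambda=\sup_\Delta\ \sum_{j=1}^k\frac{1}{v(\tilde\Delta_j)}\,\min_i\frac{1+\Delta_i/\gamma}{w_{ij}} . \tag{2}$$

This argument assumed known and stationary gaps. Algorithm 1 attains the same cost for arbitrary rewards, and it never estimates a gap vector.

---

**Algorithm 1: Decoupled MAB Algorithm with Interference**

**Input:** a target, and its load $\Lambda<\infty$ (or any upper bound on it, used in its place).

Let $\eta_s=1/(32\Lambda B_s)$ and $\mathcal P=\{\pi: q_j(\pi)\ge16\eta_s\ \ \forall j,s\}$.

For all $j\in[k]$ and $s\in[m]$, let $z_{js}=1$.

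**For** $t=1,\dots,T$:

1. Let $u_{js}=\eta_sz_{js}/\sum_{j',s'}\eta_{s'}z_{j's'}$ and $p_j=\sum_su_{js}$.
2. Define $\tau(\pi)=\sum_i(\bar\pi_i-p_i)_+$ and $\sigma_j(\pi)=\sum_i|\mathbf 1_{i=j}-p_i|/q_i(\pi)$.
3. Choose $\pi\in\mathcal P$ minimizing $F(\pi)=\tau(\pi)+8\sum_{j,s}u_{js}\eta_s\sigma_j(\pi)$.
4. Draw $a_t\sim\pi$, and let $\hat r_j=\sum_i(\mathbf 1_{i=j}-p_i)\,Y_i/q_i(\pi)$.
5. Update $z_{js}\leftarrow1+z_{js}\exp\!\big(\eta_s[\hat r_j+5\eta_s\sigma_j(\pi)+\tau(\pi)-18\rho_s]\big)$.

---

The vector $\mathbf p$ is the distribution that the weights recommend playing. Step 3 lets the learner depart from it, at cost $\tau$, in order to reduce the variance of its estimates. This is a convex program with one variable per move. The gap vector in (1) enters the analysis as its dual variable.

Without interference and with a single pair, no departure is needed. Apart from the constraint $\pi\in\mathcal P$, Step 3 then gives $q_j\propto\sqrt{p_j(1-p_j)}$, which is essentially the querying rule of Avner et al. (2012).

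**Theorem 1.** *For every sensing structure, every target of finite load and every adaptive adversary, Algorithm 1 satisfies the following with probability at least $1-\delta$. For all intervals $I$ and all $s$,*
$$\mathrm{Reg}(I)\le19\,\rho_s|I|+129\,\Lambda L\,B_s .$$

In particular, if $\Lambda L=O(1)$, the algorithm meets the target up to a constant factor.

## 4. The Necessity of a Small Load

The condition $\Lambda L=O(1)$ is also necessary.

**Theorem 2.** *Consider any sensing structure and any target with $\rho_s\le10^{-3}$ for all $s$. If some algorithm meets the target, then $\Lambda L\le C$.*

The restriction on $\rho_s$ loses nothing, since every algorithm meets a pair with $\rho_s>10^{-3}$ up to a factor of $1000$. Hence, whenever any algorithm meets a target against oblivious adversaries, Algorithm 1 meets it up to a universal constant against adaptive ones. For such a target the load need not be computed, because $C/L$ is a valid input.

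For a single pair $(T,B)$, we have $\gamma=B/T$ and $\Lambda=K(\gamma)/(\gamma B)$, where
$$K(\gamma)=\sup_\Delta\ \min_{x\ge0}\left\{\sum_ax_a(\gamma+\Delta_{i(a)})\ :\ \sum_ax_aw_{aj}\ge\frac1{\gamma+\tilde\Delta_j}\ \ \forall j\right\}.$$
For an interference matrix, this reads
$$K(\gamma)=\sup_\Delta\sum_{j=1}^k\min_i\frac{\gamma+\Delta_i}{w_{ij}(\gamma+\tilde\Delta_j)} . \tag{3}$$
One can view $K(\gamma)$ as the effective number of arms at accuracy $\gamma$. It equals $k$ for both standard and decoupled bandits.

**Theorem 3.** *For every sensing structure, the optimal bound on $\max_I\mathrm{Reg}(I)$ that can be guaranteed with probability $1-\delta$ is $\Theta(R^*)$, where*
$$R^*=\min\Big\{T,\ \inf_{0<\gamma\le1}\Big(\gamma T+\frac{K(\gamma)L}{\gamma}\Big)\Big\}.$$
*The same holds for the regret against the best sequence of arms with at most one switch.*

For the ordinary regret we use a simpler quantity. It is the largest cost of sensing a set $G$ of good arms once, when moves that play outside $G$ are more expensive:
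$$H(\gamma)=\max_{|G|\ge2}\ \min_{x\ge0}\left\{\sum_{a:\,i(a)\in G}x_a+\frac1\gamma\sum_{a:\,i(a)\notin G}x_a\ :\ \sum_ax_aw_{aj}\ge1\ \ \forall j\in G\right\}.$$
Let $Q_\ell=\min\{T,\ \inf_{0<\gamma\le1}(\gamma T+H(\gamma)\ell/\gamma)\}$.

**Theorem 4.** *For every sensing structure and every $\gamma\in(0,1]$,*
$$H(\gamma)\le K(\gamma)\le2H(\gamma)\log_2(4/\gamma).$$
*The minimax expected ordinary regret lies between $cQ_1$ and $CQ_1\log(kT)$. The optimal bound on the ordinary regret that holds with probability $1-\delta$ lies between $cQ_L$ and $CR^*$, and $R^*=O(Q_L\sqrt{\log T})$.*

Whenever $K=O(H)$, the high-probability ordinary regret is therefore also determined up to a constant.

## 5. When Decoupling Survives Interference

We now apply these results to interference matrices. All guarantees in this section hold with probability $1-\delta$.

Suppose first that each pair of channels either interferes completely or not at all. Call an arm $j\in G$ *hidden in* $G$ if $w_{ij}=0$ for all $i\in G$. Let $h$ be the largest number of arms hidden in one set $G$ with $|G|\ge2$.

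**Theorem 5.** *Let $W\in\{0,1\}^{k\times k}$ be symmetric with no zero column. The optimal bounds on the ordinary regret and on $\max_I\mathrm{Reg}(I)$ are both*
$$\Theta\Big(\min\big\{T,\ \sqrt{kTL}+(hL)^{1/3}T^{2/3}\big\}\Big).$$

For example, suppose that transmission blocks all channels within distance $r$, so that $w_{ij}=\mathbf 1_{|i-j|>r}$ with $k\ge2r+2$. If $r=0$, then $h=0$ and the rate is $\sqrt{kTL}$. If $r\ge1$, then $h=r+1$. For large $T$, this radio does worse than a standard bandit algorithm.

Blocking only the played channel also has a cost, which appears on short intervals. Let $w_{ii}=\alpha$, let $w_{ij}=\beta$ for $i\ne j$, and let $\omega=\max\{\alpha,\beta\}>0$. Define $R_\gamma(n)$ as the minimum of $n$ and
$$\gamma n+\min\Big\{\sqrt{\frac{nL}\alpha},\ \frac L{\omega\gamma}\Big\}+\min\Big\{\sqrt{\frac{knL}\beta},\ \frac{kL}{\omega\gamma}\Big\}.$$

**Theorem 6.** *For each $\gamma\in(0,1]$, one can guarantee $\mathrm{Reg}(I)\le CR_\gamma(|I|)$ for all $I$. Conversely, suppose an algorithm guarantees $\mathrm{Reg}(I)\le R(|I|)$ for all $I$, with $R$ nondecreasing. Then there is a $\gamma\in(0,1]$ with $R(n)\ge cR_\gamma(n)$ for all $n\le T$.*

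Three cases are shown below, omitting the cap at $n$.

| Sensing | $(\alpha,\beta)$ | Optimal bounds on intervals of length $n$ |
|---|---|---|
| Only the played arm | $(1,0)$ | $\gamma n+kL/\gamma$ |
| Any arm except the played one | $(0,1)$ | $\sqrt{knL}+\gamma n+L/\gamma$ |
| Any arm | $(1,1)$ | $\sqrt{knL}$ |

Only in the last case is one bound optimal at all lengths. For a general matrix, this property is governed by
$$\kappa(W)=\max_i\sum_{j=1}^k\frac1{w_{ij}} .$$

**Theorem 7.** *Let $\delta=(kT)^{-8}$. If $\kappa(W)<\infty$, one can guarantee $\mathrm{Reg}(I)\le C\sqrt{\kappa(W)|I|L}$ for all $I$. Conversely, fix $\kappa'>0$. If $\mathrm{Reg}(I)\le\sqrt{\kappa'|I|L}$ can be guaranteed for all $I$ at arbitrarily large horizons $T$, then $\kappa'\ge c\,\kappa(W)$.*

So the transmitting channel that causes the most interference sets the constant, and one zero entry of $W$ rules out such a guarantee.

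## 6. Discussion

We have shown that one covering program determines which interval regret guarantees are possible when playing interferes with sensing. It weighs the rate at which each arm must be watched against the regret of the moves that can watch it. Although it is defined through stationary gaps, it is also sufficient against adaptive adversaries.

The constant-factor results have two limitations. They require a polynomially small failure probability, and for general structures they concern interval or one-switch regret. For the ordinary expected regret a factor of $\log(kT)$ remains, and we do not know how much of it is necessary. We have not tried to optimize the numerical constants.

We also assumed that the sensing qualities are known, and that the noise is independent across arms. Learning the interference matrix along with the rewards is a natural next question.

## A. Appendix

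### A.1. Proof of Thm. 1

Fix a round, and let $\mathbb E_t$ denote expectation given the past and $\mathbf g=\mathbf g(t)$. Write
$$r_j=g_j-\langle\mathbf p,\mathbf g\rangle,\qquad\bar\rho=\sum_{j,s}u_{js}\rho_s\ge\gamma .$$
The first lemma is the only place where the load is used.

**Lemma 1.** *The set $\mathcal P$ is nonempty, and $\min_{\mathcal P}F\le\frac32\bar\rho$. Moreover, $\eta_s\le1/16$ and $\Lambda\rho_sB_s\ge1$ for all $s$.*

*Proof.* Given a gap vector $\Delta$, let $x$ solve the program in (1). Then $x/\Lambda$ has total mass at most one. Put the remaining mass on a move whose arm has zero gap, and call the resulting distribution $\pi^\Delta$. For all $i$ and $s$,
$$\langle\bar\pi^\Delta,\Delta\rangle\le\gamma,\qquad q_i(\pi^\Delta)\ge\frac1{\Lambda v(\tilde\Delta_i)}\ge\frac{32\eta_s}{\tilde\Delta_i+\rho_s}\ge16\eta_s . \tag{4}$$
So $\pi^\Delta\in\mathcal P$. Since $q_i\le1$, we get $\eta_s\le1/16$. Taking $\Delta=0$ gives $\Lambda\rho_sB_s\ge1$.

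We have $\tau(\pi)=\max_{\Delta\in[0,1]^k}\langle\bar\pi-\mathbf p,\Delta\rangle$. Each $\sigma_j$ is convex and continuous on the compact convex set $\mathcal P$. By the minimax theorem,
$$\min_{\mathcal P}F=\max_{\Delta\in[0,1]^k}\ \min_{\pi\in\mathcal P}\Big[\langle\bar\pi-\mathbf p,\Delta\rangle+8\sum_{j,s}u_{js}\eta_s\sigma_j(\pi)\Big].$$
Subtracting a constant from $\Delta$ does not change the bracket. We may thus assume that $\Delta$ is a gap vector, say with $\Delta_1=0$, and take $\pi=\pi^\Delta$.

Note that $\sum_jp_j|\mathbf 1_{i=j}-p_i|=2p_i(1-p_i)$ and $\sum_i|\mathbf 1_{i=j}-p_i|\le2$. By (4),
$$8\sum_{j,s}u_{js}\eta_s\sigma_j\le\frac14\sum_{j,s}u_{js}\sum_i|\mathbf 1_{i=j}-p_i|(\tilde\Delta_i+\rho_s)\le\frac12\sum_ip_i(1-p_i)\tilde\Delta_i+\frac{\bar\rho}2 .$$
For $i\neq1$ we have $\tilde\Delta_i=\Delta_i$, and also $(1-p_1)\tilde\Delta_1\le\langle\mathbf p,\Delta\rangle$. Hence the right side is at most $\langle\mathbf p,\Delta\rangle+\bar\rho/2$. The bracket is therefore at most $\gamma+\bar\rho/2\le\frac32\bar\rho$. ∎

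From now on, $q_i$, $\sigma_j$ and $\tau$ are evaluated at the chosen distribution $\pi$.

**Lemma 2.** *For all $j$ and $s$, and both signs, $\ \mathbb E_t\exp(\pm\eta_s\hat r_j)\le1\pm\eta_sr_j+5\eta_s^2\sigma_j$.*

*Proof.* We use $e^x\le1+x+x^2$ for $|x|\le1$. In both noise models,
$$\mathbb E_t[e^{\lambda Y_i}\mid a_t=a]\le\exp\big(w_{ai}(\lambda g_i+\lambda^2)\big)\quad\text{for }|\lambda|\le1 .$$
Let $\eta=\eta_s$ and $c_i=\pm\eta(\mathbf 1_{i=j}-p_i)$. Then $|c_i|\le\eta\le q_i/16$ and $\sum_i|c_i|\le2\eta$. By independence across arms,
$$\mathbb E_te^{\pm\eta\hat r_j}\le\mathbb E_{a\sim\pi}e^{U_a+V_a},\qquad U_a=\sum_i\frac{w_{ai}c_ig_i}{q_i},\quad V_a=\sum_i\frac{w_{ai}c_i^2}{q_i^2}.$$
Let $Z_a=\sum_iw_{ai}|c_i|/q_i$. Then $Z_a\le1/8$ and $|U_a+V_a|\le\frac{17}{16}Z_a$, so
$$e^{U_a+V_a}\le1+U_a+V_a+2Z_a^2 .$$
We have $\mathbb EU_a=\pm\eta r_j$ and $\mathbb EV_a=\sum_ic_i^2/q_i\le\eta^2\sigma_j$. By Cauchy–Schwarz and $w_{ai}^2\le w_{ai}$,
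$$\mathbb EZ_a^2\le\Big(\sum_i|c_i|\Big)\sum_i\frac{|c_i|}{q_i}\le2\eta^2\sigma_j .$$
Adding these bounds proves the lemma. ∎

We now bound the potential $\Phi_t=\sum_{j,s}z_{js}$, taken at the start of round $t$. Fix $j$ and $s$, and set
$$A=1+\eta_sr_j+5\eta_s^2\sigma_j,\qquad b=\eta_s(5\eta_s\sigma_j+\tau),\qquad b'=18\eta_s\rho_s .$$
Since $\eta_s\le1/16$ and $\eta_s\sigma_j\le1/8$, we have $A\in[\frac12,\frac32]$, $b\in[0,1]$ and $b'\in[0,\frac98]$. In these ranges,
$$e^{b-b'}\le(1+2b)(1-b'/2)\le1+2b-b'/2 .$$
By Lemma 2, the expectation of the factor multiplying $z_{js}$ in Step 5 is at most
$$Ae^{b-b'}\le A+3b-\frac{b'}4=1+\eta_s\Big(r_j+20\eta_s\sigma_j+3\tau-\frac92\rho_s\Big).$$
Multiply by $z_{js}$ and sum. Since $\sum_{j,s}u_{js}r_j=0$, Lemma 1 gives
$$\mathbb E_t\Phi_{t+1}\le km+\Phi_t+\Big(\sum_{j,s}\eta_sz_{js}\Big)\Big(3F(\pi)-\frac92\bar\rho\Big)\le km+\Phi_t .$$

Thus $\Phi_t+km(T+1-t)$ is a nonnegative supermartingale. By Ville's inequality, with probability at least $1-\delta/3$, every $\Phi_t$ is at most $3km(T+1)/\delta\le e^{2L}$. Each weight is at least one at the start of any interval. At the end of the interval it is therefore at least the product of its factors. So, for all $I$, $j$ and $s$,
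$$\sum_{t\in I}\eta_s\big(\hat r_j+5\eta_s\sigma_j+\tau-18\rho_s\big)\le2L . \tag{5}$$

Lemma 2 with the negative sign gives $\mathbb E_t\exp(\eta_s(r_j-\hat r_j-5\eta_s\sigma_j))\le1$. Apply Markov's inequality and a union bound over at most $kmT^2$ triples $(I,j,s)$. With probability at least $1-\delta/3$, all of them satisfy
$$\sum_{t\in I}\eta_s\big(r_j-\hat r_j-5\eta_s\sigma_j\big)\le2L . \tag{6}$$

Finally, by the Azuma–Hoeffding inequality and a union bound, with probability at least $1-\delta/3$, every $I$ satisfies
$$\sum_{t\in I}\big(\langle\bar\pi,\mathbf g\rangle-g_{i_t}\big)\le\sqrt{|I|L}\le\rho_s|I|+\Lambda LB_s . \tag{7}$$
The last step uses $\Lambda\rho_sB_s\ge1$.

In each round, $g_j-\langle\bar\pi,\mathbf g\rangle\le r_j+\tau$. Adding (5) and (6) bounds the sum of these terms over $I$ by
$$18\rho_s|I|+4L/\eta_s=18\rho_s|I|+128\Lambda LB_s .$$
Adding (7) completes the proof. ∎

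### A.2. Proof of Thm. 2

Fix an algorithm that meets the target. By averaging, its guarantee also holds for random reward sequences drawn in advance. We use the standard inequality
$$\mathrm{KL}(P\|P')\ge P(E)\log\frac1{P'(E)}-\log2, \tag{8}$$
valid for every event $E$.

**Lemma 3.** *We have $L\ge60$, and $B_s\ge\max\{1,\frac14\sqrt{n_sL}\}$ for all $s$.*

*Proof.* Give arm 1 independent fair coin flips $X_t$ as rewards, and give every other arm $1-X_t$. The learner's rewards are then independent fair coin flips as well. Its regret in the first round is $1$ with probability $1/2$, so $B_s\ge1$. Hence $T\ge n_s\ge1000$ and $L\ge8\log2000\ge60$.

Write $n=n_s$ and $B=B_s$. Some arm earns at least $n/2$ in the first $n$ rounds. Therefore the event $E=\{N<n/2-B\}$ has probability at most $\delta$ when $N\sim\mathrm{Bin}(n,\frac12)$.

Let $\epsilon=(B+\sqrt n)/n$. Under $\mathrm{Bin}(n,\frac12-\epsilon)$, the event $E$ has probability at least $3/4$, by Chebyshev's inequality. The divergence of this law from $\mathrm{Bin}(n,\frac12)$ is at most $4n\epsilon^2$. By (8), $4n\epsilon^2\ge\frac34L-\log2$, so $B+\sqrt n\ge0.42\sqrt{nL}$. Since $\sqrt n\le0.13\sqrt{nL}$, the claim follows. ∎

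We now use environments described by mean vectors in $[\frac14,\frac34]^k$. With erasures, the rewards are independent Bernoulli variables with these means. With Gaussian noise, the rewards equal their means. In both cases, the observation laws of a move $a$ under means $\bar\mu$ and $\mu$ are mutually absolutely continuous. Their KL divergence is at most
$$6\sum_jw_{aj}(\mu_j-\bar\mu_j)^2 . \tag{9}$$

Let $f_\mu(i)=\max_j\mu_j-\mu_i$. Suppose the means equal $\mu$ on a fixed interval $I$ with $|I|\le n_s$. By Azuma–Hoeffding, $\sum_{t\in I}f_\mu(i_t)\le\mathrm{Reg}(I)+\sqrt{2n_sL}$ with probability at least $1-\delta$. Lemma 3 then gives
$$\Pr\Big(\sum_{t\in I}f_\mu(i_t)>7B_s\Big)\le2\delta . \tag{10}$$

The next lemma shows that a single distribution over moves must be prepared for every possible change, at every time scale.

**Lemma 4.** *Fix $\bar\mu\in[\frac14,\frac34]^k$. Let $\pi_a$ be the expected fraction of rounds in which move $a$ is used when the means always equal $\bar\mu$. For every $\mu\in[\frac14,\frac34]^k$ and every $s$,*
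$$\sum_i\bar\pi_if_\mu(i)\le15\rho_s+\frac{90B_s}{L}\,D,\qquad\text{where } D=\sum_jq_j(\pi)(\mu_j-\bar\mu_j)^2 .$$

*Proof.* Let $\bar P$ be the law of the run with constant means $\bar\mu$, and let $\bar{\mathbb E}$ be its expectation. Let $\lambda_t$ be the log-likelihood ratio of $\bar\mu$ to $\mu$ for the observations in round $t$.

Cut $[T]$ into consecutive segments. A segment ends as soon as its sum of $\lambda_t$ exceeds $L/2$, or its length reaches $n_s$, or round $T$ is reached. We bound the number of segments, and then the sum of $f_\mu(i_t)$ on each.

*The number of segments.* Let $\varphi(x)=x-1+e^{-x}$, so that $\varphi\ge0$ and $\varphi(0)=0$. Given the past and $a_t$, the expectation of $e^{-\lambda_t}$ under $\bar P$ is one. Hence, if $x$ is the current segment's sum before round $t$, then $\varphi(x+\lambda_t)-\varphi(x)$ has the same conditional expectation as $\lambda_t$. Summing over rounds and using (9),
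$$\bar{\mathbb E}\sum_{\text{segments }J}\varphi\Big(\sum_{t\in J}\lambda_t\Big)=\bar{\mathbb E}\sum_{t=1}^T\lambda_t\le6TD .$$
A segment whose sum exceeds $L/2$ contributes at least $L/2-1\ge0.48L$. There are at most $T/n_s+1\le2T/n_s$ other segments. The total number $N$ of segments thus satisfies
$$\bar{\mathbb E}N\le\frac{2T}{n_s}+\frac{12.5\,TD}{L}.$$

*The sum on a segment.* Fix a round $t_0$. Let $\theta$ be the first round in which $\sum_{t=t_0}^{\theta}f_\mu(i_t)>7B_s$, and define
$$E_{t_0}=\Big\{\theta\le\min\{T,\,t_0+n_s-1\}\ \text{ and }\ \sum_{t=t_0}^{\theta-1}\lambda_t\le L/2\Big\}.$$
Let $P_{t_0}$ be the law of the run in which the means change from $\bar\mu$ to $\mu$ at round $t_0$. The event $E_{t_0}\cap\{\theta=t\}$ depends only on the algorithm's random seed and the observations before round $t$. On this event, the likelihood ratio of $\bar P$ to $P_{t_0}$ for those data is at most $e^{L/2}$. Summing over $t$ and applying (10),
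$$\bar P(E_{t_0})\le e^{L/2}P_{t_0}(E_{t_0})\le2\sqrt\delta .$$

If a segment starts at $t_0$ and its sum of $f_\mu(i_t)$ exceeds $7B_s$, then $E_{t_0}$ occurs. A union bound over $t_0$ gives
$$T\sum_i\bar\pi_if_\mu(i)=\bar{\mathbb E}\sum_{t=1}^Tf_\mu(i_t)\le7B_s\bar{\mathbb E}N+2T^2\sqrt\delta\le7B_s\bar{\mathbb E}N+1 .$$
Divide by $T$ and use $1/T\le\rho_s$. ∎

To prove the theorem, fix a gap vector $\Delta$ and apply Lemma 4 with $\bar\mu_i=\frac12-\Delta_i/12$. Taking $\mu=\bar\mu$ and the smallest $\rho_s$ gives
$$\langle\bar\pi,\Delta\rangle\le180\gamma . \tag{11}$$

Next fix $j$ and $s$, and let $d=\max\{\tilde\Delta_j/6,\ 120\rho_s\}\le1/6$. Obtain $\mu$ from $\bar\mu$ by changing only coordinate $j$:

- If $\bar\pi_j\le1/2$, raise it by $d$. Every other arm then trails arm $j$ by at least $d/2$.
- If $\bar\pi_j>1/2$, lower it by $d$. Some $i\ne j$ has $\Delta_i\le\tilde\Delta_j$, and arm $j$ then trails this arm by at least $d/2$.

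In both cases $\mu\in[\frac14,\frac34]^k$ and $\sum_i\bar\pi_if_\mu(i)\ge d/4$. Since $15\rho_s\le d/8$, Lemma 4 yields
$$q_j(\pi)\ge\frac L{720B_sd}\ge\frac{L}{C_0(\tilde\Delta_j+\rho_s)B_s},\qquad C_0=720\cdot120 .$$
The distribution $\pi$ depends on neither $j$ nor $s$. Hence $x=C_0\pi/L$ is feasible in (1). By (11), its cost is at most $181C_0/L$. As $\Delta$ was arbitrary, $\Lambda L\le181C_0$. ∎

### A.3. Proof of Thm. 3

Apply Thm. 1 to the single pair $(T,\gamma T)$. Every interval has regret at most $19\gamma T+129K(\gamma)L/\gamma$, and trivially at most $T$. This gives the upper bound. The regret against a sequence with one switch is at most twice as large.

Conversely, suppose a bound $B>0$ is guaranteed. If $B>T/1000$, then $R^*\le1000B$. Otherwise Thm. 2, with $\gamma=B/T$, gives $K(\gamma)L/\gamma\le CB$. So $R^*\le(C+1)B$.

It remains to check that the proof of Thm. 2, for the pair $(T,B)$, needs only a bound on the one-switch regret. The guarantee was used in Lemma 3 and in (10).

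Lemma 3 needs only the ordinary regret. For its first step, set all rewards after round 1 to zero.

Inequality (10) was applied only to environments with at most one change of means. Compare with the sequence that plays the best arm before and after the change. By Azuma–Hoeffding and Lemma 3, the gaps of the played arms sum to at most $7B$ over all of $[T]$, with probability at least $1-2\delta$. These gaps are nonnegative, so (10) follows. ∎

### A.4. Proof of Thm. 4

*Comparing $H$ and $K$.* Given $G$, let $\Delta$ be zero on $G$ and one elsewhere. If $x$ is feasible in the program for $K$, then $\gamma x$ is feasible in the program for $H$, at no greater cost. So $H\le K$.

For the other direction, fix $\Delta$. Let $\theta$ range over $2\gamma,4\gamma,\dots$, up to the first value that is at least $1+\gamma$. There are at most $\log_2(4/\gamma)$ such values. The set $G_\theta=\{j:\gamma+\tilde\Delta_j\le\theta\}$ is either empty or has at least two elements. Let $x^\theta$ solve its program in the definition of $H$, with $x^\theta=0$ if the set is empty. Put $x=\sum_\theta(2/\theta)x^\theta$.

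Every $j$ satisfies $\theta/2\le\gamma+\tilde\Delta_j\le\theta$ for some $\theta$, so $x$ is feasible in the program for $K$. The price $\gamma+\Delta_i$ is at most $\theta$ on $G_\theta$, and at most $2\le\theta/\gamma$ elsewhere. Each term of $x$ therefore costs at most $2H(\gamma)$.

*Lower bounds.* Suppose the ordinary regret is at most $B$, either in expectation (put $\ell=1$) or with probability $1-\delta$ (put $\ell=L$). We may assume that $\gamma=B/T\in(0,10^{-3}]$. In the second case, Lemma 3 and (10) apply with $I=[T]$.

Fix $G$ with $|G|\ge2$. Let $\bar\mu$ equal $\frac12$ on $G$ and $\frac14$ elsewhere, and define $\bar P$ and $\pi$ as in Lemma 4. In both cases $\bar{\mathbb E}\sum_tf_{\bar\mu}(i_t)\le8B$. So $\bar\pi$ puts mass at most $32\gamma$ outside $G$.

Fix $j\in G$, let $d=16\gamma$, and let $N_j$ count the plays of arm $j$. If $\bar P(N_j\le T/2)\ge\frac12$, let $E$ be this event and raise the mean of arm $j$ by $d$. Otherwise let $E$ be its complement and lower that mean by $d$.

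Under the new means $\mu$, the event $E$ implies $\sum_tf_\mu(i_t)\ge8B$. Its probability is thus at most $1/8$ in the first case, by Markov's inequality, and at most $2\delta$ in the second. By (8) and (9),
$$6Tq_j(\pi)d^2\ge\ell/3 .$$
Hence $x=18Td^2\pi/\ell$ is feasible for $G$, at cost at most $33\cdot18\,Td^2/\ell$. It follows that $H(\gamma)\ell/\gamma=O(B)$, and so $Q_\ell=O(B)$.

*Upper bounds.* For $\ell\in\{1,L\}$, let $\zeta=\sqrt{(L/\ell)\log_2(4T)}$. We claim that $R^*\le4\zeta Q_\ell$. This is clear if $Q_\ell=T$. Otherwise choose $\gamma_0$ with
$$\gamma_0T+H(\gamma_0)\ell/\gamma_0\le\min\{T,2Q_\ell\}.$$
Since $H\ge1$, we have $\gamma_0\ge1/T$. Let $\gamma=\zeta\gamma_0$. If $\gamma>1$, then $R^*\le T\le2\zeta Q_\ell$. If $\gamma\le1$, then because $H$ is nonincreasing,
$$\gamma T+\frac{K(\gamma)L}\gamma\le\zeta\gamma_0T+\frac{2\zeta H(\gamma_0)\ell}{\gamma_0}\le4\zeta Q_\ell .$$
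This proves the claim, and Thm. 3 gives the high-probability bound. For the expected regret take $\delta=(kT)^{-8}$. The failure event then contributes at most $\delta T\le1$. ∎

### A.5. Proof of Thm. 5

Taking $G=[k]$ gives $H(\gamma)\ge k$. Taking a set with $h$ hidden arms gives $H(\gamma)\ge h/\gamma$.

To bound $K$, fix $\Delta$. Let $J$ be the set of arms $j$ such that $\Delta_i>\tilde\Delta_j$ whenever $w_{ij}=1$. In (3), an arm outside $J$ contributes at most $1$, and an arm in $J$ contributes at most $2/\gamma$.

We claim that $|J|\le h$. If $j,j'\in J$ and $w_{jj'}=1$, symmetry gives both $\Delta_j>\Delta_{j'}$ and $\Delta_{j'}>\Delta_j$. This is impossible, also when $j=j'$. So if $|J|\ge2$, all its arms are hidden in $J$. If $J=\{j\}$, choose $i\ne j$ with $\Delta_i\le\tilde\Delta_j$. Then $j$ is hidden in $\{i,j\}$, which proves the claim.

Thus $\max\{k,h/\gamma\}\le H(\gamma)\le K(\gamma)\le k+2h/\gamma$. The result follows from Thms. 3 and 4 by minimizing $\gamma T+kL/\gamma+hL/\gamma^2$. ∎

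### A.6. Proof of Thm. 6

We compute the load of an arbitrary target. Let $\Delta_1=0$. The minimum over $i$ in (2) equals $P_0(\tilde\Delta_1)$ for $j=1$ and $P_1(\tilde\Delta_j)$ for $j\ne1$, where
$$P_0(y)=\min\Big\{\frac1\alpha,\frac{1+y/\gamma}\omega\Big\},\qquad P_1(y)=\min\Big\{\frac1\beta,\frac{1+y/\gamma}\omega\Big\}.$$
Let $P=P_0+(k-1)P_1$. Taking $\Delta_j=y$ for all $j\ne1$ shows that $\Lambda\ge\sup_{y\in[0,1]}P(y)/v(y)$. Bounding each term of (2) separately shows that $\Lambda$ is at most twice this supremum.

The function $P(y)$ is nondecreasing, and $P(y)/(y+\gamma)$ is nonincreasing. Since $\rho_s\ge\gamma$, the supremum of $P(y)/(y+\rho_s)$ lies between $P(\rho_s)/(2\rho_s)$ and $P(\rho_s)/\rho_s$. Therefore
$$\Lambda L=\Theta\left(\max_s\left[\min\Big\{\frac{n_sL}{\alpha B_s^2},\frac L{\omega\gamma B_s}\Big\}+\min\Big\{\frac{kn_sL}{\beta B_s^2},\frac{kL}{\omega\gamma B_s}\Big\}\right]\right). \tag{12}$$

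For the upper bound, fix $\gamma_0$ and use the pairs $(n,R_{\gamma_0}(n))$ with $R_{\gamma_0}(n)<n$. This target has $\gamma\ge\gamma_0$, so both minima in (12) are at most one. Thm. 1 gives the claim for these lengths, and it is trivial for the others.

For the converse, use the pairs $(n,R(n))$ with $R(n)\le n/1000$. By Thm. 2, both minima in (12) are $O(1)$. Also $R(n)\ge\gamma n$ for these lengths, by the definition of $\gamma$. Together these give $R(n)\ge cR_\gamma(n)$. For all other lengths, $R(n)>n/1000\ge R_\gamma(n)/1000$ for any $\gamma$. ∎

### A.7. Proof of Thm. 7

Write $\kappa=\kappa(W)$. For the upper bound, use the pairs $(n,\sqrt{\kappa nL})$ with $\kappa L\le n\le T$. Then $v(y)\ge\kappa L$ for all $y$. Choosing $i$ in (2) to be an arm with zero gap gives $\Lambda\le1/L$. Thm. 1 handles these lengths, and the claim is trivial for shorter ones.

For the converse, let $T$ be large. Use two pairs, with $n_1=\lceil10^6\kappa'L\rceil$, $n_2=T$ and $B_s=\sqrt{\kappa'n_sL}$. Both have $\rho_s\le10^{-3}$. Moreover $\gamma=\sqrt{\kappa'L/T}$ and $v(1)\le2B_1\le4000\kappa'L$.

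Fix an arm $i$. Let $\Delta_i=0$ and let all other gaps be one, so that $\tilde\Delta_j=1$ for every $j$. By (2) and Thm. 2,
$$\sum_{j=1}^k\min\Big\{\frac1{w_{ij}},\frac1\gamma\Big\}\le\Lambda\,v(1)\le4000\,C\kappa' .$$
As $T\to\infty$ we have $\gamma\to0$, so $\sum_j1/w_{ij}\le4000\,C\kappa'$. Maximizing over $i$ completes the proof. ∎
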